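\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}

\title{The Optimal Number of Passive Triplets for\\ Comparison-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triplet revenue of Mandal, Perrot and Ghoshdastidar scores a hierarchy on $n$ objects using only comparisons among three objects at a time. They proved that $O(n^2\log n/\epsilon^2)$ random triplets from a latent hierarchy suffice to reach a $(1-\epsilon)$ fraction of the optimal revenue, by exhaustive search. Later results on PAC learning of trees imply that $O(n\log(1/\epsilon)/\epsilon)$ triplets suffice.

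We show that the sample complexity is $\Theta(n/\epsilon^{3/4})$, with no logarithmic factor, for all sufficiently small $\epsilon$ and all $n>8/\epsilon$. The upper bound is attained in polynomial time, by computing a tree that satisfies all observed triplets and then coarsening it. The lower bound holds for every algorithm. Consistency with the data is not enough by itself: it guarantees the same accuracy only after $\Omega(n/\epsilon)$ triplets. We also reduce the bound for the original revenue maximiser to $O(n\log(1/\epsilon)/\epsilon^{3/2})$.
\end{abstract}

\section{Introduction}

In crowdsourcing and in phylogenetics, objects often come without features or numerical similarities. The data are instead \emph{triplets} $(i,j,k)$, each recording that $i$ resembles $j$ more than it resembles $k$. Comparison-based hierarchical clustering builds a tree from such data \citep{aho,ghoshdastidar}. If the triplets come from a latent hierarchy on $n$ objects and may be chosen adaptively, then $O(n\log n)$ of them determine it. If they are collected passively, exact recovery requires $\Omega(n^3)$ \citep{ek}. One therefore asks for an approximation.

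\citet{mandal} introduced the \emph{triplet revenue}, a comparison-based counterpart of the cost of \citet{dasgupta}, to measure the quality of such an approximation. Their main result (Theorem~3 there) is that the maximiser of the revenue on $O(n^2\log n/\epsilon^2)$ random triplets attains a $(1-\epsilon)$ fraction of the revenue of the latent hierarchy, for $n>8/\epsilon$. They asked whether $\Omega(n^2\log n)$ triplets are needed, and whether the revenue admits a polynomial-time approximation scheme.

\paragraph{Motivation and contributions.}
A negative answer to the first question can be deduced from the work of \citet{avdiukhin}, which gives $O(n\log(1/\epsilon)/\epsilon)$ triplets (see Section~\ref{sec:related}). To our knowledge this is the best bound that follows from the literature. It counts every error equally, whereas the revenue does not. We use this difference to find the true order of the sample complexity.

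Section~\ref{sec:loss} bounds the revenue lost by a coarsened tree in terms of how far the nodes of the original tree are from being true clusters. Section~\ref{sec:recovery} contains the main results: $O(n/\epsilon^{3/4})$ passive triplets suffice (Theorem~\ref{thm:upper}), and every algorithm needs $\Omega(n/\epsilon^{3/4})$ (Theorem~\ref{thm:lower}). The upper bound also holds under the noise model of \citet{mandal}. Proposition~\ref{prop:consistent} shows that no guarantee covering all consistent trees can go below order $n/\epsilon$.

Section~\ref{sec:algorithms} states the resulting polynomial-time algorithm. It also improves the guarantee for the revenue maximiser itself, and gives an approximation scheme for instances sampled from a latent hierarchy. We have not optimised numerical constants.

\section{Related Work}
\label{sec:related}

Besides \citet{mandal}, the closest work is that of \citet{avdiukhin}. They show that hierarchies, viewed as classifiers of three-element sets, have Natarajan dimension $n-2$. Hence a tree consistent with $O(n\log(1/\eta)/\eta)$ random samples errs, with high probability, on at most an $\eta$ fraction of these sets. They do not consider the revenue, but by Lemma~\ref{lem:loss} below such a tree loses an $O(\eta)$ fraction of it. Their $\Omega(n/\eta)$ lower bound concerns the unweighted error, so it does not conflict with our result.

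For unrooted trees and quartets, \citet{jiang} and \citet{snir} gave approximation schemes from $\Theta(n^4)$ and $\Theta(n^2\log n)$ quartets. \citet{arvanitakis} recently reached quartet distance $\eta$ from $n\cdot\mathrm{poly}(1/\eta)$ samples, in polynomial time for fixed $\eta$ and under random classification noise. That result is optimal in $n$. The present paper also determines the dependence on the accuracy, for triplets and the revenue.

Our proofs borrow two ideas. Contracting a hierarchy to a small skeleton with groups of objects attached is used by \citet{jiang} and \citet{snir}, and our coarsening is a variant of the sketches of \citet{vainstein}. There the contraction shrinks a search space at a small cost in value. Here it lowers the statistical error. Counting the nearly perfect cuts of a linear order by integer partitions is taken from \citet{fomin}, who used it for parameterised algorithms on tournaments. In addition, the lower bound uses a family of trees indexed by independent bits, as in Assouad's method, and Theorem~\ref{thm:erm} uses a standard bracketing argument.

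\section{Preliminaries}

A hierarchy, or tree, $H$ on $[n]$ is a rooted binary tree with leaf set $[n]$. We assume $n\ge8$ and identify each node with the set of leaves below it. Let $h(x,y)=|H(x\vee y)|$ be the size of the smallest node containing $x$ and $y$.

For distinct $x,y,z$, we say that $xy|z$ \emph{holds} in $H$ if some node contains $x$ and $y$ but not $z$. Exactly one of the three possible relations holds on each three-element set (3-set), and
\begin{equation}
\label{eq:relation}
xy|z \text{ holds in } H
\iff h(x,y)<h(x,z)
\iff h(z,x)=h(z,y).
\end{equation}
Logarithms are natural, and asymptotic notation hides only absolute constants.

\subsection{Triplet Revenue}

For a set $\T$ of triplets, \citet{mandal} define
\[
Trev(H,\T)=\sum_{(i,j,k)\in\T}\big(h(i,k)-h(i,j)\big).
\]
Let $H_0$ be the latent hierarchy, with size function $h_0$, and let $\T_0=\{(i,j,k): ij|k \text{ holds in } H_0\}$. The \emph{loss} of $H$ is
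\[
R(H)=Trev(H_0,\T_0)-Trev(H,\T_0).
\]
We call $H$ a \emph{$(1-\epsilon)$-approximation} if $Trev(H,\T_0)\ge(1-\epsilon)\,Trev(H_0,\T_0)$.

\subsection{Passive Triplets}

We use the sampling model of \citet{mandal}. Each 3-set is sampled independently with probability $p=p_n\in(0,1]$. A sampled 3-set on which $ij|k$ holds in $H_0$ contributes $(i,j,k)$ and $(j,i,k)$ to the observed set $\T$. Thus $\mathbb E|\T|=2p\binom n3=\Theta(pn^3)$. By the Chernoff bound, $|\T|\le pn^3/2$ except with probability $e^{-pn^3/72}$.

A tree is \emph{consistent} with $\T$ if $ij|k$ holds in it for all $(i,j,k)\in\T$.

\section{Revenue Lost by a Coarsened Hierarchy}
\label{sec:loss}

If $xy|z$ holds in $H_0$, the \emph{gap} of $\{x,y,z\}$ is $h_0(x,z)-h_0(x,y)$. Let $\Err(H)$ be the collection of 3-sets on which $H$ and $H_0$ disagree. The identity below is implicit in the proof of Proposition~2 of \citet{mandal}, who also show that the optimal revenue has order $n^4$. Appendix~\ref{app:loss} gives a short proof.

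\begin{lemma}
\label{lem:loss}
For every tree $H$,
\[
R(H)=3\sum_{t\in\Err(H)}\mathrm{gap}(t).
\]
Moreover, $n^4/25\le Trev(H_0,\T_0)\le n^4/3$.
\end{lemma}

The gaps make the loss asymmetric. Suppose that $x$ and $y$ join a large cluster $Z$ at about the same height, and let $z\in Z$. Wrongly denying $xy|z$ costs a gap of at least $|Z|$. Wrongly asserting it costs only the difference between the two heights. When the data cannot decide, it is safer to merge $x$ with $y$ first. The next operation does this systematically.

\paragraph{Coarsening.}
Let $G$ be a tree and $B\ge1$. At each internal node of $G$, fix a child of maximum size and call it heavy. The tree $G_B$ is built from the top, starting with $N=[n]$.
\begin{itemize}
\item If $|N|\le2B$, call $N$ a \emph{block} and put any binary tree on it.
\item Otherwise, let $N=N_0\supset N_1\supset\cdots$ be the path of heavy children in $G$. Let $j\ge0$ be the largest index with $|N\setminus N_j|\le B$. \emph{Split} $N$ into $A=N_{\max(j,1)}$ and $A'=N\setminus A$, and continue with both parts.
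\end{itemize}
If $j=0$, then $A$ and $A'$ are the children of $N$ in $G$. If $j\ge1$, then $|A'|\le B<|N|/2$, so $A'$ is a block. The recursion is therefore well defined, and every split satisfies
\begin{equation}
\label{eq:split}
N \text{ and } A \text{ are nodes of } G,\qquad |A'|\le|A|,\qquad A' \text{ is a node of } G \text{ or } |A'|\le B.
\end{equation}

\paragraph{Defect of a set.}
A \emph{witness} against $Q\subseteq[n]$ is a 3-set $\{x,y,z\}$ with $x,y\in Q$ and $z\notin Q$ such that $xy|z$ fails in $H_0$. The \emph{defect} $V(Q)$ is the number of witnesses against $Q$. Nodes of $H_0$ have defect zero.

\begin{proposition}
\label{prop:coarsen}
Suppose that $|Q|\,V(Q)\le U$ for every node $Q$ of $G$. Then, for every $B\ge1$,
\[
R(G_B)\le \frac{72\,nU}{B}+4n^2B^2 .
\]
\end{proposition}

\begin{proof}[Proof idea (details in Appendix~\ref{app:coarsen})]
A gap counts objects, so $R(G_B)/3$ counts quadruples. There are $O(n^2B^2)$ quadruples with three entries in one block. Every other quadruple consists of a witness against a node $Q$ involved in a split, and one more object that can be chosen in $O(|Q|)$ ways. Each of the $O(n/B)$ splits thus costs $O(U)$.
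\end{proof}

\section{Recovering a Latent Hierarchy from Few Passive Triplets}
\label{sec:recovery}

No witness against a node of a consistent tree can have been sampled. This alone bounds all the defects.

\begin{proposition}
\label{prop:defect}
Let $U\ge64/p^2$. With probability at least $1-n^5\exp(-pU/(2n))$, every node $Q$ of every tree consistent with $\T$ satisfies $|Q|\,V(Q)\le U$.
\end{proposition}

\begin{proof}[Proof idea (details in Appendix~\ref{app:upper})]
A set of size $q$ and defect $v$ is encoded by one of its elements and a partition of an integer at most $2v/q$. So there are at most $n\exp(4\sqrt{v/q})$ such sets. For each of them, the sample misses all witnesses with probability at most $e^{-pv}$.
\end{proof}

\subsection{Approximate Recovery from $O(n/\epsilon^{3/4})$ Triplets}

\begin{theorem}
\label{thm:upper}
Let $0<\epsilon<1/2$, $n>8/\epsilon$ and $B=n\sqrt\epsilon/16$, and suppose that
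\[
p\ge\frac{2^{11}}{n^2\epsilon^{3/4}}.
\]
For every $H_0$, with probability at least $1-n^5\exp(-2^{-17}p\,\epsilon^{3/2}n^3)$, every tree $G$ consistent with $\T$ satisfies $R(G_B)\le\epsilon n^4/25$, and hence
\[
Trev(G_B,\T_0)\ge(1-\epsilon)\cdot Trev(H_0,\T_0).
\]
The failure probability is at most $n^5\exp(-n^{1/4}/16)$. For any $\alpha>0$, it is at most $n^{-\alpha}$ if $p\ge2^{16}(\alpha+5)/(n^2\epsilon^{3/4})$.
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:upper})]
The second term in Proposition~\ref{prop:coarsen} allows $B$ of order $n\sqrt\epsilon$. The first then allows $U$ of order $\epsilon^{3/2}n^4$, and Proposition~\ref{prop:defect} needs only $p\ge8/\sqrt U$.
\end{proof}

At the threshold value of $p$, the sample has $O(n/\epsilon^{3/4})$ triplets. This saves a factor of $n\log n/\epsilon^{5/4}$ over \citet{mandal}, and a factor of $\log(1/\epsilon)/\epsilon^{1/4}$ over the bound obtained from \citet{avdiukhin}.

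Corollary~4 of \citet{mandal} treats noise that flips each observed $(i,j,k)$ to $(i,k,j)$ with probability $\delta<1/2$, at the price of a factor $(1-2\delta)^{-2}$. In that model the noise can be removed exactly.

\begin{corollary}
\label{cor:noise}
Let $\T'$ be obtained by flipping any subset of the triplets in $\T$. Then $\T$ can be computed from $\T'$. Hence the guarantee of Theorem~\ref{thm:upper} can be achieved from $\T'$, with the same $p$.
\end{corollary}

\begin{proof}
A sampled 3-set with relation $ij|k$ yields two triplets, with first entries $i$ and $j$. Flips preserve first entries, so $k$ is the object that comes first in neither triplet.
\end{proof}

This argument relies on the paired sampling. It does not cover noise that replaces both triplets by those of another relation.

\subsection{A Matching Lower Bound}

\begin{theorem}
\label{thm:lower}
Let $0<\epsilon\le2^{-22}$ and $n>8/\epsilon$, and suppose that
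\[
p\le\frac{2^{-15}}{n^2\epsilon^{3/4}}.
\]
For every algorithm, possibly randomised, that maps $\T$ to a tree, there is an $H_0$ for which the output is a $(1-\epsilon)$-approximation with probability at most $1/n$.
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:lower})]
We attach small clusters, of size about $\beta n$, one after another to a large cluster. Each of their objects is placed at random in one of two consecutive clusters, and the sample misses most of these choices. If the output cuts the sequence about once every $\gamma n$ objects, it breaks a cluster at each cut and merges distinct clusters between cuts. Its relative loss has order at least $\beta^2/\gamma+\gamma^2\ge\beta^{4/3}$.
\end{proof}

The same construction shows that Theorem~\ref{thm:upper} fails if $G_B$ is replaced by $G$.

\begin{proposition}
\label{prop:consistent}
Let $0<\epsilon\le2^{-22}$, $n\epsilon\ge6\log n$ and $p\le2^{-15}/(n^2\epsilon)$. There is an $H_0$ such that, with probability at least $1-1/n$, some tree consistent with $\T$ is not a $(1-\epsilon)$-approximation.
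\end{proposition}

\section{Algorithms for Triplet Revenue Maximisation}
\label{sec:algorithms}

Given relations of the form $ij|k$ that hold in some rooted tree, the BUILD algorithm of \citet{aho} finds such a tree in polynomial time. Its output need not be binary, but every binary refinement keeps the relations. Coarsening takes $O(n)$ time. The following procedure therefore attains the bound of Theorem~\ref{thm:upper} in time polynomial in $n$, uniformly in $\epsilon$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{Build-and-Coarsen}}\\
\textbf{Given.} & Triplets $\T$ on $[n]$ and an accuracy $\epsilon$\\
\textbf{Step 1.} & Run BUILD on $\T$ and refine the result to a binary tree $G$\\
\textbf{Step 2.} & Coarsen $G$ with $B=n\sqrt\epsilon/16$\\
\textbf{Output.} & The tree $G_B$\\
\hline
\end{tabular}
\end{center}

\citet{mandal} analyse a different estimator, the maximiser of $Trev(\cdot,\T)$. It too needs only linearly many triplets, and Build-and-Coarsen nearly matches its value on the sample.

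\begin{theorem}
\label{thm:erm}
There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$, $n>8/\epsilon$ and $p\ge C\log(1/\epsilon)/(n^2\epsilon^{3/2})$. For every $H_0$, with probability at least $1-e^{-n}$:
\begin{enumerate}
\item[(i)] every maximiser of $Trev(\cdot,\T)$ is a $(1-\epsilon)$-approximation;
\item[(ii)] every tree $H$ with $R(H)\le\epsilon n^4/25$ satisfies $Trev(H,\T)\ge(1-3\epsilon)\max_{H'}Trev(H',\T)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:erm})]
Trees fall into $(1/\epsilon)^{O(n)}$ classes, within which the revenue varies by $O(\epsilon n^4)$. A tree with small loss disagrees with $H_0$ on few 3-sets, so its sampled loss has small variance. We apply Bernstein's inequality to one tree in each class.
\end{proof}

\paragraph{Remark on approximation schemes.}
By Theorem~\ref{thm:upper}, part (ii) applies with high probability to the output of Build-and-Coarsen. This gives the approximation scheme sought by \citet{mandal} on instances drawn from their model. We make no claim for arbitrary sets of triplets.

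\section{Conclusion}

For small $\epsilon$ and $n>8/\epsilon$, a $(1-\epsilon)$-approximation of the optimal triplet revenue requires $\Theta(n/\epsilon^{3/4})$ passive triplets, and it can be computed from that many in polynomial time. Three questions remain open.
(i) Is the exponent still $3/4$ when each sampled relation may be replaced by a random wrong one?
(ii) Is the exponent $3/2$ in Theorem~\ref{thm:erm} tight for the revenue maximiser?
(iii) How does the sample complexity behave as $\epsilon$ decreases from $1/n$ towards exact recovery?

\appendix

\section{Proof of Lemma~\ref{lem:loss}}
\label{app:loss}

In a tree $H$, the relation $xy|z$ holds for exactly $n-h(x,y)$ objects $z$. Therefore
\begin{equation}
\label{eq:sum}
\sum_{x<y}\big(n-h(x,y)\big)=\binom n3
\end{equation}
for every tree. A 3-set with relation $xy|z$ in $H_0$ contributes
\begin{equation}
\label{eq:contribution}
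h(x,z)+h(y,z)-2h(x,y)=\big[h(x,y)+h(x,z)+h(y,z)\big]-3h(x,y)
\end{equation}
to $Trev(H,\T_0)$. Summing over 3-sets, the coefficient of $h(x,y)$ is $(n-2)-3(n-h_0(x,y))$. So
\begin{equation}
\label{eq:bilinear}
Trev(H,\T_0)=3\sum_{x<y}h(x,y)h_0(x,y)-(2n+2)\sum_{x<y}h(x,y).
\end{equation}
By \eqref{eq:sum}, this expression is symmetric in $H$ and $H_0$. Thus $R(H)=Trev(H_0,\T_0)-Trev(H_0,\T_H)$, where $\T_H$ is the set of all triplets of $H$. Now apply \eqref{eq:contribution} with $h_0$ in place of $h$. A 3-set on which the trees agree contributes zero to this difference. A 3-set with $xy|z$ in $H_0$ and $xz|y$ in $H$ contributes $3(h_0(x,z)-h_0(x,y))$. This proves the identity.

The upper bound on the revenue holds because $|\T_0|\le n^3/3$ and each term is at most $n$. For the lower bound, fix $x<y$ and list the $m_{xy}=n-h_0(x,y)$ objects $z$ with $xy|z$ in $H_0$ in nondecreasing order of $h_0(x,z)$. The smallest node containing $x$ and the $r$th object $z_r$ also contains all earlier ones, so
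\begin{equation}
\label{eq:gaps}
\mathrm{gap}(\{x,y,z_r\})\ge r .
\end{equation}
Each 3-set contributes twice its gap to $Trev(H_0,\T_0)$. By \eqref{eq:sum}, the mean of $m_{xy}$ is $(n-2)/3$. Convexity gives, for $n\ge8$,
\[
Trev(H_0,\T_0)\ge\sum_{x<y}m_{xy}(m_{xy}+1)\ge\binom n2\frac{(n-2)(n+1)}9\ge\frac{n^4}{25}.
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:coarsen}}
\label{app:coarsen}

The blocks partition $[n]$, and every node of $G_B$ is either split or contained in a block. We first count the splits.

\begin{lemma}
\label{lem:splits}
The construction of $G_B$ makes at most $4n/B$ splits.
\end{lemma}

\begin{proof}
Call a split \emph{wide} if $|A'|>B$. The nodes of $G_B$ of size greater than $B$ form a rooted tree. Its leaves are disjoint sets, so there are at most $n/B$ of them. A wide split has two children in this tree, so there are at most $n/B$ wide splits. Consequently, at most $n/B$ splits have a part $A$ whose own split is wide.

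In any remaining split, $A'$ is a block and $A=N_j$ with $j\ge1$. If $A$ is a block, charge the split to $A$ and $A'$, whose total size exceeds $2B$. Otherwise $A$ has a split that is not wide. Its smaller part $A''$ is a block containing $N_j\setminus N_{j+1}$. By the maximality of $j$,
\[
|A'|+|A''|\ge|N\setminus N_{j+1}|>B,
\]
and we charge the split to $A'$ and $A''$. A block can be charged only by its parent and its grandparent. Hence there are at most $2n/B$ remaining splits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarsen}]
Each 3-set in $\Err(G_B)$ has a unique ordering $(x,y,z)$ such that $xy|z$ holds in $H_0$ and $xz|y$ holds in $G_B$. Its gap is the number of objects $w$ that lie in the smallest node of $H_0$ containing $x,z$ but not in the smallest node of $H_0$ containing $x,y$. By Lemma~\ref{lem:loss}, $R(G_B)/3$ is the number of these quadruples $(x,y,z,w)$. Here $w\notin\{x,y\}$, while $w=z$ is allowed. In $H_0$,
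\begin{equation}
\label{eq:facts}
xz|y \text{ fails},\qquad xy|w \text{ holds},\qquad xz|w \text{ fails if } w\ne z .
\end{equation}

The number of quadruples with $x,y,z$ in a single block is at most
\[
n\sum_{S\text{ block}}\binom{|S|}3\le n\cdot\frac{(2B)^2n}6=\frac23n^2B^2 .
\]
For every other quadruple, the smallest node of $G_B$ containing $x,y,z$ is a split node $N=A\cup A'$. One part contains $x$ and $z$, and the other contains $y$. Fix the split. The following four cases are exhaustive, and we bound them using \eqref{eq:split} and \eqref{eq:facts}.

\begin{enumerate}
\item \emph{$w\notin N$.} Then $\{x,z,w\}$ is a witness against $N$. Given the witness, there are two orders for $x,z$ and at most $|N|$ choices of $y$. The count is at most $2|N|V(N)\le2U$.

\item \emph{$w\in N$, $x,z\in A$ and $y\in A'$.} Then $\{x,y,z\}$ is a witness against $A$, and it determines $(x,y,z)$. The count is at most $|N|V(A)\le2|A|V(A)\le2U$.

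\item \emph{$x,z\in A'$ and $y,w\in A$.} Since $xy|w$ holds in $H_0$, the relation $yw|x$ fails. So $\{x,y,w\}$ is a witness against $A$. It determines $x$ as its element outside $A$, and it determines $w$ through its relation in $H_0$. There are at most $|A'|$ choices of $z$, so the count is at most $|A'|V(A)\le U$.

\item \emph{$x,z,w\in A'$ and $y\in A$.} Then $\{x,y,z\}$ is a witness against $A'$. If $A'$ is a node of $G$, the count is at most $|A'|V(A')\le U$. Otherwise $A'$ is a block of size at most $B$, and the count is at most $\binom{|A'|}2\,n\,|A'|\le nB^2|A'|/2$. Since blocks are disjoint, these last terms sum to at most $n^2B^2/2$ over all splits.
\end{enumerate}
With Lemma~\ref{lem:splits}, we obtain
\[
\frac{R(G_B)}3\le6U\cdot\frac{4n}B+\frac76n^2B^2,
\]
which implies the claim.
\end{proof}

\section{Proofs of Proposition~\ref{prop:defect} and Theorem~\ref{thm:upper}}
\label{app:upper}

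The next lemma reduces the counting of sets with small defect to the counting of cuts in a linear order, where the partition argument of \citet{fomin} applies.

\begin{lemma}
\label{lem:count}
For integers $q,v\ge1$, at most $n\exp(4\sqrt{v/q})$ sets $Q\subseteq[n]$ have size $q$ and defect $v$.
\end{lemma}

\begin{proof}
For each $x$, fix a list of $[n]\setminus\{x\}$ in nondecreasing order of $h_0(x,\cdot)$. Let $Q$ have size $q$ and defect $v$. Every witness contains two elements of $Q$, so some $x\in Q$ lies in at most $k=2v/q$ witnesses.

Let $y_1,\dots,y_{q-1}$ be the other elements of $Q$, in the order of the list of $x$. Let $\lambda_i$ be the number of objects $z\notin Q$ that precede $y_i$. Each such $z$ has $h_0(x,z)\le h_0(x,y_i)$, so $\{x,y_i,z\}$ is a witness by \eqref{eq:relation}. Hence
\[
0\le\lambda_1\le\dots\le\lambda_{q-1},\qquad \sum_i\lambda_i\le k .
\]
The object $y_i$ is at position $i+\lambda_i$ in the list. Given $q$, the set $Q$ is therefore determined by $x$ and the integer partition formed by the nonzero $\lambda_i$.

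For any $s>0$, the number of partitions with sum at most $k$, including the empty one, is at most
\[
e^{sk}\prod_{j\ge1}\frac1{1-e^{-sj}}
=\exp\Big(sk+\sum_{r\ge1}\frac1{r(e^{sr}-1)}\Big)
\le\exp\Big(sk+\frac{\pi^2}{6s}\Big).
\]
For $s=\pi/\sqrt{6k}$, the exponent is $\pi\sqrt{2k/3}=\pi\sqrt{4v/(3q)}\le4\sqrt{v/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Let $Q$ be a node of a consistent tree $G$. The trees $G$ and $H_0$ disagree on every witness against $Q$, so none of these witnesses was sampled. For a fixed set of defect $v$, this has probability $(1-p)^v\le e^{-pv}$.

Fix $q\le n$ and $v\le n^3$ with $qv>U$. Since $U\ge64/p^2$, we have $4\sqrt{v/q}=4v/\sqrt{qv}\le pv/2$. Also $v>U/n$. By Lemma~\ref{lem:count}, the probability that some set of size $q$ and defect $v$ has no sampled witness is at most
\[
n\,e^{-pv/2}\le n\,e^{-pU/(2n)}.
\]
A union bound over the at most $n^4$ pairs $(q,v)$ finishes the proof.
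\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $p\le1$, the assumption on $p$ forces $n\ge32$. Then $n^2>256/\epsilon$, so $B\ge1$. Put $U=2^{-16}\epsilon^{3/2}n^4$. The assumption on $p$ is equivalent to $U\ge64/p^2$, and $pU/(2n)=2^{-17}p\,\epsilon^{3/2}n^3$. By Propositions~\ref{prop:coarsen} and~\ref{prop:defect}, with the stated probability every consistent $G$ satisfies
\[
R(G_B)\le\Big(\frac{72\cdot16}{2^{16}}+\frac4{256}\Big)\epsilon n^4
=\frac{17}{512}\,\epsilon n^4\le\frac{\epsilon n^4}{25}\le\epsilon\,Trev(H_0,\T_0),
\]
where the last step is Lemma~\ref{lem:loss}.

Finally, $n>8/\epsilon$ gives $n\epsilon^{3/4}>4n^{1/4}$. So $pU/(2n)\ge2^{-6}n\epsilon^{3/4}\ge n^{1/4}/16$. Under the stronger assumption on $p$, we get $pU/(2n)\ge2(\alpha+5)n^{1/4}\ge(\alpha+5)\log n$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:consistent}}
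\label{app:lower}

Both proofs use the same random hierarchy. It suffices to prove the probability bounds for this random $H_0$, since averaging then gives a fixed one. Let $f$ be a positive integer such that
\begin{equation}
\label{eq:f}
\beta:=\frac fn\le2^{-8}\qquad\text{and}\qquad p\le\frac1{72fn}.
\end{equation}

\paragraph{The hierarchy.}
Fix disjoint groups $D_1,\dots,D_M$ of $2f$ objects each, where $M=\lfloor n/(4f)\rfloor$. The remaining objects form a set $Z$ with $|Z|\ge n/2$. Objects in $Z$ have level $0$. An object $x\in D_a$ has level $\ell(x)=a+\xi_x$, where the $\xi_x\in\{0,1\}$ are independent fair bits.

On each nonempty level, build a tree by adding its objects one at a time in increasing order of label. Then join these trees to the tree on $Z$ one at a time, in increasing order of level. The result is $H_0$. The relation on a 3-set is as follows. If the levels are distinct, the two lowest merge first. If exactly two levels are equal, those two objects merge first. If all are equal, the two smallest labels merge first. In particular, the relation depends only on the labels and on the pairwise comparisons of the levels.

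\paragraph{Hidden bits.}
Call two distinct objects \emph{neighbours} if they lie in the same group or in consecutive groups. The comparison of two levels can depend on the bits only if the objects are neighbours. Call $x\notin Z$ \emph{free} if no sampled 3-set contains both $x$ and a neighbour of $x$.

Which objects are free is determined by the collection of sampled 3-sets, and this collection is independent of the bits. Condition on it, on the bits of the objects that are not free, and on the randomness of the algorithm. Then $\T$ and the output $H$ are fixed, while the bits of the free objects remain independent and fair.

At most $2f\cdot6f\cdot n$ of the 3-sets contain an object of $D_a$ together with one of its neighbours. By \eqref{eq:f}, the expected number of these that are sampled is at most $f/6$. By the Chernoff bound, at most $f/3$ are sampled, except with probability $e^{-f/18}$. In that case at most $f$ objects of $D_a$ are not free. So, except with probability $Me^{-f/18}$, every group has at least $f$ free objects. Assume this, and let $F_a$ consist of the first $f$ free objects of $D_a$.

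\begin{lemma}
\label{lem:pairs}
Under the conditioning above, fix $P\subseteq F_a\times F_{a+1}$ with $|P|\ge f^2/2$. With probability at least $1-e^{-f/256}$, at least $f^2/16$ pairs $(x,y)\in P$ have $\ell(x)=\ell(y)$.
\end{lemma}

\begin{proof}
The levels agree exactly when $\xi_x=1$ and $\xi_y=0$, so the number of such pairs has mean at least $f^2/8$. It depends on $2f$ independent bits, each of which changes it by at most $f$. By McDiarmid's inequality, the failure probability is at most $\exp\big(-2(f^2/16)^2/(2f^3)\big)=e^{-f/256}$.
\end{proof}

If $x,y\notin Z$ have the same level and $z\in Z$, then $xy|z$ holds in $H_0$, and
\begin{equation}
\label{eq:biggap}
\mathrm{gap}(\{x,y,z\})\ge|Z|\ge n/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f=\lceil2^7n\epsilon^{3/4}\rceil\le2^8n\epsilon^{3/4}$. The assumptions on $\epsilon$ and $p$ imply \eqref{eq:f}.

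For each $z\in Z$, colour every $x\notin Z$ by the value $h(z,x)$ in the output tree $H$. By \eqref{eq:relation}, $xy|z$ holds in $H$ exactly when $x$ and $y$ have the same colour. For $a<M$, call $(z,a)$ \emph{mixed} if at least half of the pairs in $F_a\times F_{a+1}$ have different colours.

The colourings are fixed by the conditioning. So we may apply Lemma~\ref{lem:pairs} to the differently coloured pairs of each mixed $(z,a)$. Including the event that some group has too few free objects, the total failure probability is at most
\[
Me^{-f/18}+nMe^{-f/256}\le n^2e^{-f/256}\le n^2e^{-2n^{1/4}}\le1/n,
\]
where we used $n\epsilon^{3/4}>4n^{1/4}$ and $n>2^{25}$. Assume that no failure occurs.

Let $k=\lceil\beta^{-1/3}\rceil\le2\beta^{-1/3}$, and form disjoint windows of $4k$ consecutive groups. Since $\beta^{-2/3}\ge32$, the number of windows is
\[
\Big\lfloor\frac n{16fk}\Big\rfloor\ge\Big\lfloor\frac{\beta^{-2/3}}{32}\Big\rfloor\ge\frac{\beta^{-2/3}}{64}.
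\]
Fix $z\in Z$ and a window. We claim that the 3-sets $\{x,y,z\}\in\Err(H)$ with $x,y$ in the window have total gap at least $nf^2/32$.

Suppose first that $(z,a)$ is mixed for some groups $D_a,D_{a+1}$ in the window. Then at least $f^2/16$ pairs $x,y$ have equal levels and different colours. For each of them, $xy|z$ holds in $H_0$ and fails in $H$. The claim follows from \eqref{eq:biggap}.

Suppose next that no such $(z,a)$ is mixed. Let $\mu$ and $\nu$ be the colour distributions of consecutive sets $F_a,F_{a+1}$ in the window. Then $\sum_c\mu_c\nu_c>1/2$, so some colour $c$ has $\mu_c>1/2$. For this colour,
\[
\tfrac12<\mu_c\nu_c+(1-\mu_c)(1-\nu_c)=\tfrac12+2\big(\mu_c-\tfrac12\big)\big(\nu_c-\tfrac12\big),
\]
so $\nu_c>1/2$ as well. Hence a single colour has a strict majority in every $F_a$ of the window.

Choose $x$ of this colour from the first $k$ groups of the window, and $y$ of this colour from the last $k$. There are at least $(kf/2)^2$ choices. For each, $xy|z$ holds in $H$, while $zx|y$ holds in $H_0$. The gap is the number of objects with level in $(\ell(x),\ell(y)]$. These include the groups in positions $k+2,\dots,3k$ of the window, so the gap is at least $2f(2k-1)\ge2fk$. The total gap is at least $k^3f^3/2\ge nf^2/2$, which proves the claim.

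Different choices of $z$ and of the window involve different 3-sets. By Lemma~\ref{lem:loss} and $\beta\ge2^7\epsilon^{3/4}$,
\[
R(H)\ge3\cdot\frac n2\cdot\frac{\beta^{-2/3}}{64}\cdot\frac{nf^2}{32}
=\frac{3\beta^{4/3}n^4}{2^{12}}\ge\frac38\,\epsilon n^4>\epsilon\,Trev(H_0,\T_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Take $f=\lceil2^7n\epsilon\rceil\le2^8n\epsilon$, so that \eqref{eq:f} holds. Apply Lemma~\ref{lem:pairs} to $P=F_a\times F_{a+1}$ for every $a<M$. The total failure probability is at most $n^2e^{-f/256}\le n^2e^{-n\epsilon/2}\le1/n$.

Let $G$ be the hierarchy obtained by reversing the bits of all free objects in odd-numbered groups. It is consistent with $\T$. If a pair in $F_a\times F_{a+1}$ has equal levels in $H_0$, it has different levels in $G$, because exactly one of its bits was reversed. Together with any $z\in Z$, it forms a 3-set in $\Err(G)$. Using \eqref{eq:biggap} and $M-1\ge n/(8f)$, we get
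\[
R(G)\ge3\cdot\frac n{8f}\cdot\frac{f^2}{16}\cdot\Big(\frac n2\Big)^2\ge\frac34\,\epsilon n^4>\epsilon\,Trev(H_0,\T_0).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:erm}}
\label{app:erm}

For a tree $H$, write $d=h_0-h$. For a 3-set $t$ with relation $xy|z$ in $H_0$, put
\[
\phi_H(t)=d(x,z)+d(y,z)-2d(x,y),
\]
and let $\chi_t$ indicate that $t$ is sampled. Then $|\phi_H|\le4n$ and $R(H)=\sum_t\phi_H(t)$. Define
\[
\widehat R(H)=\frac{Trev(H_0,\T)-Trev(H,\T)}p=\frac1p\sum_t\chi_t\phi_H(t).
\]
The first lemma below controls the variance of $\widehat R(H)$, and the second limits the size of the union bound.

\begin{lemma}
\label{lem:variance}
For every tree $H$, $\ \sum_t\phi_H(t)^2\le6n\big(\epsilon n^4+R(H)\big)/\sqrt\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, \eqref{eq:bilinear} and Lemma~\ref{lem:loss}, we have $\sum_{x<y}h_0(h_0-h)=R(H)/3\le n|\Err(H)|$. Exchanging the two trees gives $\sum_{x<y}h(h-h_0)\le n|\Err(H)|$. Adding these, $\sum_{x<y}d(x,y)^2\le2n|\Err(H)|$. Each pair lies in fewer than $n$ of the 3-sets, so the Cauchy--Schwarz inequality yields
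\[
\sum_t\phi_H(t)^2\le6n\sum_{x<y}d(x,y)^2\le12n^2|\Err(H)|.
\]
By \eqref{eq:gaps}, at most $un^2/2$ of the 3-sets have gap at most $u$. Hence $|\Err(H)|\le un^2/2+R(H)/(3u)$ for every $u>0$. Take $u=n\sqrt\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:classes}
For every integer $K\ge3$, the trees on $[n]$ can be divided into at most $K^{3n}$ classes with the following property. Each class has a function $\psi$ on 3-sets, with $0\le\psi\le6n$ and $\sum_t\psi(t)\le16n^4/K$, such that $|\phi_H-\phi_{H'}|\le\psi$ for all $H,H'$ in the class.
\end{lemma}

\begin{proof}
If $K>n$, put each of the $(2n-3)!!\le K^{3n}$ trees in its own class, with $\psi=0$. Otherwise, order the leaves of each tree so that every node is an interval. Cut this order into consecutive nonempty intervals $I_1,\dots,I_K$ of size at most $2n/K$. For $a\le b$, let $m(a,b)$ be the size of the smallest node containing $I_a\cup\dots\cup I_b$. For $a>b$, let $m(a,b)=0$. Two trees are in the same class if they have the same sets $I_a$ and the same table $m$.

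Intersecting nodes are nested, so $m(a,b)=\max_{a\le r<b}m(r,r+1)$ for $a<b$. The table is thus determined by fewer than $2K$ entries. There are at most $K^nn^{2K}\le K^{3n}$ classes, since $n^K\le K^n$ for $3\le K\le n$.

For distinct $x\in I_a$ and $y\in I_b$ with $a\le b$, every tree in the class satisfies
\[
m(a+1,b-1)\le h(x,y)\le m(a,b).
\]
Let $e(x,y)\in[0,n]$ be the difference of these two bounds. The differences telescope when $a+b$ is fixed, so their sum over all $a\le b$ is at most $2Kn$. Therefore $\sum_{x<y}e(x,y)\le(2n/K)^2\cdot2Kn=8n^3/K$. Let $\psi(t)$ be twice the sum of $e$ over the three pairs in $t$. This function has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $\theta=1/200$ and $K=\lceil16/(\theta\epsilon)\rceil$, so that $\sum_t\psi(t)\le\theta\epsilon n^4$ in every class. Below, $c>0$ is a sufficiently small absolute constant. Fix one tree $H'$ in a class, and put $W=\epsilon n^4+R(H')$. Bernstein's inequality and Lemma~\ref{lem:variance} give
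\[
\mathbb P\big(|\widehat R(H')-R(H')|>\theta W\big)
\le2\exp\Big(-\frac{\theta^2pW}{12n/\sqrt\epsilon+8\theta n/3}\Big)
\le2e^{-cp\epsilon^{3/2}n^3}.
\]
By the Chernoff bound for summands in $[0,6n]$, we have $p^{-1}\sum_t\chi_t\psi(t)\le2\theta\epsilon n^4$, except with probability $e^{-cp\epsilon n^3}$. Similarly, $Trev(H_0,\T)$ is a sum of independent terms in $[0,2n]$ with mean at least $pn^4/25$. So $Trev(H_0,\T)\ge pn^4/30$, except with probability $e^{-cpn^3}$.

We have $\log K=O(\log(1/\epsilon))$ and $p\epsilon^{3/2}n^3\ge Cn\log(1/\epsilon)$. For large $C$, these bounds therefore hold for all classes at once with probability at least $1-e^{-n}$. For any $H$ in the class of $H'$, we then have $|R(H)-R(H')|\le\theta\epsilon n^4$ and $|\widehat R(H)-\widehat R(H')|\le2\theta\epsilon n^4$. It follows that every tree $H$ satisfies
\begin{equation}
\label{eq:uniform}
|\widehat R(H)-R(H)|\le\theta R(H)+5\theta\epsilon n^4=\frac{R(H)}{200}+\frac{\epsilon n^4}{40}.
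\end{equation}

A maximiser $\widehat H$ of $Trev(\cdot,\T)$ has $\widehat R(\widehat H)\le0$. So \eqref{eq:uniform} gives $R(\widehat H)\le\epsilon n^4/25$, and (i) follows from Lemma~\ref{lem:loss}.

Since $R\ge0$, inequality \eqref{eq:uniform} also gives $\widehat R(\widehat H)\ge-\epsilon n^4/40$. If $R(H)\le\epsilon n^4/25$, then
\[
Trev(\widehat H,\T)-Trev(H,\T)=p\big(\widehat R(H)-\widehat R(\widehat H)\big)
\le\Big(\frac{201}{200}\cdot\frac1{25}+\frac2{40}\Big)p\epsilon n^4\le\frac{p\epsilon n^4}{10}.
\]
As $Trev(\widehat H,\T)\ge Trev(H_0,\T)\ge pn^4/30$, this proves (ii).
\end{proof}

\end{document}
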